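# Bandit decisions with a short memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary sequence can be predicted almost optimally from its recent past. Sharan, Kakade, Liang and Valiant showed that a window linear in $I$ suffices, where $I$ is the mutual information between past and future. For a hidden Markov model with $S$ states this is logarithmic in $S$, whatever the mixing time. For an agent that sees only the outcome of its own action, published window bounds need mixing, observability or filter stability.

We remove these assumptions and determine the window. For every fixed $\epsilon\in(0,1)$, remembering $\exp((1+o(1))I/\epsilon)$ days suffices to come within $\epsilon$ of the optimal long-run reward in any stationary environment. With $S$ hidden states, $S^{1+o(1)}$ days suffice. Both exponents are optimal. As a by-product, we compete with $k$ stateful policies of $S$ states in adversarial bandits after $(kS)^{1+o(1)}$ days, where the previous bound was exponential.

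The proof adapts the argument behind Peng's high dimensional calibration algorithm, which charges the error at every level of a tree of time scales to one entropy budget.

## 1 Introduction

An agent acts in a random environment whose law it knows. On day $t$ the environment holds an outcome $X_t(a)$ for each action $a$. The agent chooses $a_t$, sees only $X_t(a_t)$, and collects the corresponding reward. The process $(X_t)$ is stationary and does not react to the agent, but its dependence across time is arbitrary. Restless bandits [ORAM12], regime-switching bandits [ZXCG21] and non-stationary latent bandits [HKZ+20] lead to environments of this kind.

The optimal policy may depend on the whole history. How much of the history is needed to lose at most $\epsilon$ per day?

If all of $X_t$ is revealed every day, this is a prediction problem, and it was answered in [SKLV18]. Let
$$I:=I(X_{\le 0};X_{>0}).$$
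Predicting from the last $W$ days costs at most $I/W$ in average KL divergence. By Pinsker's inequality, $W=O(I/\epsilon^2)$ then suffices for any bounded reward. A hidden Markov model with $S$ states has $I\le\log S$, so the guarantee needs no mixing assumption.

**Bandit feedback.** That proof uses the fact that a forgetful predictor sees the same data as a predictor with perfect memory. Under bandit feedback this is false. The agent with perfect memory knows where to look, and what it sees tells it where to look next. An agent that has forgotten takes other actions, sees other data, and may fail to catch up.

Existing results exclude this by assuming that beliefs forget their initial condition [KY22, GMR23, ZXCG21]. We know of no published bound that depends only on $I$ and $\epsilon$, or only on $S$ and $\epsilon$. Does the short memory theorem hold under bandit feedback, and with what window?

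### 1.1 Our results

Let $\mathsf{gap}(W)$ be the long-run reward per day lost by the best policy that remembers only the last $W$ days.

**Theorem 1.1.** There is an absolute constant $C$ such that every stationary environment satisfies, for all $W\ge2$,
$$\mathsf{gap}(W)\le \frac{I}{\log W}+\frac{C}{\log^{1/8}W}.$$
Every hidden Markov environment with $S$ states also satisfies
$$\mathsf{gap}(W)\le \frac SW\exp\big(C\log^{7/8}W\big)+\frac{C}{\log^{1/8}W}.$$

The bounds do not depend on the number of actions or outcomes. They are attained by repeating the optimal finite-horizon plan for a horizon of at most $W$ days. For fixed $\epsilon$ they give windows of $\exp((1+o(1))I/\epsilon)$ as $I\to\infty$ and $S^{1+o(1)}$ as $S\to\infty$. Our second theorem matches both.

**Theorem 1.2.**

(a) For all large $S$ there is a hidden Markov environment with at most $S$ states and $O(\log^5S)$-bit outcomes whose optimal reward is $1-O(1/\log S)$, while every policy with at most $S/(3\log^6S)$ bits of memory earns $O(1/\log S)$. In particular, $\mathsf{gap}(W)=1-o(1)$ for some $W=\Omega(S/\log^{11}S)$.

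(b) For fixed $\epsilon\in(0,1)$ and large $I$, some environment with past–future information at most $I$ has $\mathsf{gap}(W)>\epsilon$ for $W=\exp((1-o(1))I/\epsilon)$.

(c) For fixed $\epsilon\in(0,1/6)$ and large $S$, some environment with two actions and at most $S$ states has $\mathsf{gap}(W)>\epsilon$ for $W=S^{1/(1+6\epsilon)-o(1)}$.

So the short memory theorem survives bandit feedback, with an exponentially longer window. The proof also has consequences for learning.

**Corollary 1.3.** Fix $\epsilon>0$.

(a) Suppose the environment is an unknown member of a known family of $N$ hidden Markov environments with $S$ states. An agent can be within $\epsilon$ of the optimal long-run reward, on average, after $\widetilde O(N)\cdot S^{1+o(1)}$ days.

(b) Suppose an oblivious adversary chooses the rewards. An agent with bandit feedback can have average regret $\epsilon$ against $k$ given deterministic $S$-state policies after $(kS)^{1+o(1)}$ days.

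In setting (b), the regret bound of [FKT14] is $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$, which is non-trivial only when $T\ge\exp(\Omega(k^2S^2))$.

Our exponents are sharp for fixed $\epsilon$. We do not determine the dependence on $\epsilon$ for fixed $I$ or $S$, and we make no claim about the cost of computing the plans.

### 1.2 Related work

**Prediction with a short memory.** The mutual information bound of [SKLV18] has been used to analyze prediction with unknown models [HJW24] and with continuous states [SCP26]. In these works the predictor does not choose what to observe.

**Finite windows in control.** Window policies are near-optimal in partially observed Markov decision processes under filter stability [KY22] or observability [GMR23]. Those models let actions change the hidden state, and ours does not. Without such assumptions, near-optimal finite-memory policies exist [CSZ22], but that result gives no quantitative bound.

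**Bandits with hidden dynamics.** The regret bounds of [ORAM12] depend on the diameters of the arms, and the state of the pulled arm is observed. With hidden states, [ZXCG21] assume positive transition probabilities and full rank, and [LS26] assume exponential forgetting.

**Multi-scale arguments.** The closest algorithm to ours is that of Feige, Koren and Tennenholtz [FKT14]. They guess the state of a reference policy, drop the guess when its reward falls below a threshold, and work at one random time scale. We reuse this guess-and-drop step. Our Lemma 3.2 is a form of their local repetition lemma, which also underlies selective prediction [Dru13, QV19]. Trees of learners appear in swap regret minimization [PR24, DDFG24], calibration [Pen25, FGMS25] and memory-bounded expert prediction [PZ23].

### 1.3 Technique overview

#### 1.3.1 The algorithm and its analysis

We compete with an *informed agent* that is told the entire past. We can simulate the informed agent on an independent copy of the environment and use the resulting plan as a guess. Informally, such a guess is as good as the real plan with probability about $e^{-I}$.

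We arrange the days in an $H$-ary tree. Each level has a procedure that earns reward and a procedure that outputs a guess. It draws guesses from the level below and keeps one for as long as its average reward stays above a threshold.

Consider a threshold slightly above the reward that the algorithm itself earns in the current block. Guesses cannot stay above it for much of the block, since the algorithm could then earn more by following them. So the algorithm has time to try nearly $H$ guesses. A plan that does stay above the threshold therefore becomes almost $H$ times more likely, and its surprisal falls by almost $\log H$. The surprisal of the informed agent's plan is about $I$ at the leaves. Hence that agent cannot be ahead at many more than $I/\log H$ levels.

#### 1.3.2 The origin of the algorithm

Peng [Pen25] places a forecaster at each level of a tree of time intervals. Error at one level forces the entropy of the empirical outcome distribution to drop at the next. With $d$ outcomes only $\log d$ nats are available, so logarithmic depth, and hence polynomially many days, suffice.

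We apply this accounting to the plan of a better informed agent. Three things change.

- **The agent must produce the drop.** In calibration, entropy falls because the data are grouped more finely. Here it falls because guesses are tested and discarded.
- **Each level must remove almost $\log H$ nats.** The sharp exponent requires this even when the informed agent's advantage is small. Tying the threshold to the algorithm's own reward achieves it.
- **The comparator is random and has unbounded memory.** We prove a statement for each fixed outcome sequence: a plan that beats the algorithm must often lie in a small set determined by the future alone. Fano's inequality then limits how often the past can select such a plan.

#### 1.3.3 Lower bound

One arm is good. The environment first names all the other arms, a few at a time. It then pays for the good arm, during a period too short to find it by trial. An agent that remembers the names knows the missing one. A direct-sum information argument in the style of [BJKS04] shows that this takes nearly one bit of memory per arm.

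## 2 Preliminary

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathsf{TV}$ is total variation distance.

**Environments.** Fix finite sets $\mathcal A$ and $\mathcal Y$ and a reward function $r:\mathcal A\times\mathcal Y\to[0,1]$. An environment is a stationary process $(X_t)_{t\in\mathbb Z}$ with $X_t\in\mathcal Y^{\mathcal A}$. On day $t\ge1$ the agent picks $a_t$, sees $y_t=X_t(a_t)$ and earns $r(a_t,y_t)$.

The environment is *hidden Markov* if there is a stationary finite Markov chain $(s_t)$ given which the $X_t$ are independent, with the law of $X_t$ determined by $s_t$. Then $X_{<t}$ and $X_{\ge t}$ are independent given $s_t$, so $I$ is at most the entropy of $s_t$.

**Definition 2.1 (Recall and memory).** The value of a policy is $\limsup_n\frac1n\mathbb E\sum_{t=1}^n r(a_t,y_t)$, and $\mathsf{OPT}$ is the supremum of all values.

A policy has *recall* $W$ if the law of $a_t$ depends only on $t$ and the last $W$ action–outcome pairs. We let $\mathsf{gap}(W)$ be $\mathsf{OPT}$ minus the supremum of the values of such policies.

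A policy has $b$ *bits of memory* if it carries only a $b$-bit string from one day to the next. It may also use the date and fresh randomness.

**Plans.** A *plan at day $t$* is a deterministic policy for days $t,\dots,T$ that uses only the outcomes it sees from day $t$ on. On a fixed sequence $x=(x_1,\dots,x_T)$, its rewards depend only on $x_{\ge t}$. If a plan $\pi$ at day 1 is followed through day $t-1$, what remains is a plan $\pi_t$ at day $t$, called its *continuation*. From day $t$ on, $\pi_t$ and $\pi$ earn the same rewards.

**Exp3.** We use one result of [ACFS02]. For $K$ options, $M$ rounds and any payoffs in $[0,1]$ fixed in advance, Exp3 sees only the payoffs it chooses and has expected regret at most $3\sqrt{MK\log K}$ against the best option.

## 3 Near-optimal decisions with bounded recall

This section proves Theorem 1.1 and Corollary 1.3.

**Parameters.** Let $1/\delta\ge8$ be an integer, and set
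$$L=36/\delta^6,\qquad \eta=\delta/L,\qquad \Theta=\{\delta,2\delta,\dots,1+\delta\},\qquad K=|\Theta|+1,$$
$$M=(3K/\eta)^2,\qquad \Gamma=4MK/\eta,\qquad H_0=(K\Gamma/\delta)^{1/\delta}.$$
Let $H\ge H_0$ be a multiple of $M$, and let $T=H^L$.

**Algorithm description.** Partition $[T]$ into an $H$-ary tree of intervals, called *blocks*. A block of level $\ell$ has $H^\ell$ days. The children of a block are grouped into $M$ consecutive *epochs* of equal size.

The input is a finitely supported distribution $\nu_t$ over plans at day $t$, for each $t\in[T]$. A *candidate* is a pair $(t,\pi)$, where $\pi$ was drawn on day $t$ and has been followed ever since. Every call below uses fresh randomness. The agent runs $\mathrm{Play}([T])$.

> **Algorithm 1**
>
> **Level 0.** $\mathrm{Play}(\{t\})$ takes a fixed action. $\mathrm{Search}(\{t\})$ draws $\pi\sim\nu_t$, follows it on day $t$, and returns $(t,\pi)$.
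>
> **$\mathrm{Epoch}(E,\theta)$.** Start with no live candidate. For each child $C$ in the epoch $E$, in order:
> - If a candidate is live, follow it through $C$. Then drop it if its average reward, over the children in which this call has followed it, is below $\theta$.
> - Otherwise, with probability $1-\eta$ run $\mathrm{Play}(C)$. With probability $\eta$ run $\mathrm{Search}(C)$, and make its output, if any, the live candidate.
>
> Return the live candidate, if any.
>
> **$\mathrm{Play}(B)$.** Run Exp3 with one round per epoch $E$ of $B$. The $K$ options are $\mathrm{Epoch}(E,\theta)$ for each $\theta\in\Theta$, and running $\mathrm{Play}$ on every child in $E$. The payoff is the average reward during $E$.
>
> **$\mathrm{Search}(B)$.** Toss a fair coin.
> - On heads, run $\mathrm{Search}(C)$ on a uniformly random child $C$.
> - On tails, run $\mathrm{Epoch}(E,\theta)$ with a uniformly random epoch $E$ and threshold $\theta\in\Theta$.
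>
> If a candidate is returned, follow it to the end of $B$ and return it. Take a fixed action on all other days.

**Guarantee for a fixed sequence.** The main lemma makes no probabilistic assumption about the outcomes.

**Lemma 3.1.** There are sets $\mathcal S_t$ of plans at day $t$, depending on $x$ only through $x_{\ge t}$, such that $\nu_t(\mathcal S_t)\le T^{3\delta-1}$ and the following holds. For every $x$ and every plan $\pi^*$ at day 1, the average reward of $\pi^*$ exceeds the expected average reward of Algorithm 1 by at most
$$\frac1T\,\big|\{t:\pi^*_t\in\mathcal S_t\}\big|+6\delta .$$

*Proof.* Fix $x$ and $\pi^*$. For a block $B$, let $Y(B)$ be the expected average reward of $\mathrm{Play}(B)$, and let $G(B)$ be the average reward of $\pi^*$ on $B$.

Let $t$ be a uniformly random day and let $B_\ell$ be the level-$\ell$ block containing it. Write $Y_\ell=Y(B_\ell)$ and $G_\ell=G(B_\ell)$. The symbols $\mathbb E$ and $\Pr$ refer to $t$, and $\operatorname{avg}_C$ averages over the children of a block. We must bound $G_L-Y_L$.

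**Step 1: the reward of Play.** Let $f_\theta(C)$ be the probability that no candidate is live at the start of $C$ in $\mathrm{Epoch}(E,\theta)$, where $E$ is the epoch containing $C$.

Measure reward in units of the length of a child. The calls to $\mathrm{Play}$ earn $(1-\eta)f_\theta(C)Y(C)$ in expectation on $C$. A candidate that is followed for $k$ children was not dropped after $k-1$ of them, so it earns at least $\theta(k-1)$. The expected number of new candidates per child is at most $\eta$, and $\theta\le2$. So the expected payoff of option $\theta$, averaged over the epochs of $B$, is at least
$$\operatorname{avg}_C\big[f_\theta(C)Y(C)+(1-f_\theta(C))\theta\big]-3\eta .$$

Draw the randomness of every option in every epoch in advance. The payoffs are then fixed, and Exp3 loses at most $3K\sqrt M=\eta M$ in total. Therefore
$$Y(B)\ge\operatorname{avg}_CY(C)-\eta,\tag{1}$$
$$Y(B)\ge\operatorname{avg}_C\big[f_\theta(C)Y(C)+(1-f_\theta(C))\theta\big]-4\eta\qquad\text{for all }\theta\in\Theta.\tag{2}$$

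**Step 2: the algorithm usually has time to search.** We need the following telescoping bound, proved below.

**Lemma 3.2.** Let $Z$ map blocks to $[0,1]$, with $Z(B)\ge\operatorname{avg}_CZ(C)-\eta$ for every block of positive level. Then $\sum_{\ell=1}^L\mathbb E|Z(B_\ell)-Z(B_{\ell-1})|\le\sqrt{2L}$.

Let $\theta(B)$ be the least element of $\Theta$ that is at least $Y(B)+\delta$. Then $\theta(B)\le Y(B)+2\delta$. Substituting it in (2) and subtracting $Y(B)$ gives
$$\delta\cdot\operatorname{avg}_C\big(1-f_{\theta(B)}(C)\big)\le\operatorname{avg}_C|Y(C)-Y(B)|+4\eta .$$

Call level $\ell$ *crowded* at $t$ if $f_{\theta(B_\ell)}(B_{\ell-1})<1/2$. By (1), Lemma 3.2 applies to $Y$. With Markov's inequality,
$$\mathbb E[\#\text{crowded levels}]\le\frac2\delta\big(\sqrt{2L}+4\delta\big)\le\frac{4\sqrt L}{\delta}.\tag{3}$$

**Step 3: plans that beat the algorithm at most levels are rare.** Say that a plan $\pi$ at day $t$ *passes* level $\ell$ at threshold $\theta$ if the following holds. For every $k\ge1$ such that the $k$ siblings right after $B_{\ell-1}$ lie in its epoch, the average reward of $\pi$ over these siblings is at least $\theta$. Otherwise $\pi$ *fails* the level.

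For $\vec\theta\in\Theta^L$, let $\mathcal G_t(\vec\theta)$ be the set of plans that fail at most $\delta L$ levels when level $\ell$ uses threshold $\theta_\ell$. For fixed $\vec\theta$, this set depends only on $x_{\ge t}$. Put $\vec\theta(t)=(\theta(B_\ell))_{\ell\in[L]}$.

Let $w_\ell(t,\pi)$ be the probability that $\mathrm{Search}(B_\ell)$ returns $(t,\pi)$. Then $w_0(t,\pi)=\nu_t(\pi)$. The heads branch always gives
$$w_\ell\ge\frac{w_{\ell-1}}{2H}\ge\frac{w_{\ell-1}}{\Gamma H}.$$

Now suppose level $\ell$ is not crowded and $\pi$ passes it at $\theta(B_\ell)$. The search tosses tails and picks both $\theta(B_\ell)$ and the epoch of $B_{\ell-1}$ with probability at least $1/(2MK)$. It then calls $\mathrm{Search}(B_{\ell-1})$ with probability at least $\eta/2$. If that call returns $(t,\pi)$, the candidate is never dropped. So in this case
$$w_\ell\ge w_{\ell-1}/\Gamma .$$

Consequently, if $t$ has at most $\delta L$ crowded levels and $\pi\in\mathcal G_t(\vec\theta(t))$, then
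$$w_L(t,\pi)\ge\nu_t(\pi)\,\Gamma^{-L}H^{-2\delta L}=\nu_t(\pi)\,\Gamma^{-L}T^{-2\delta}.$$
A search returns at most one candidate, so $\sum_{t,\pi}w_L(t,\pi)\le1$. Writing $p_0=\Gamma^LT^{2\delta-1}/\delta$, we obtain
$$\mathbb E\Big[\mathbf 1[\#\text{crowded levels}\le\delta L]\cdot\nu_t\big(\mathcal G_t(\vec\theta(t))\big)\Big]\le\delta p_0.\tag{4}$$

The vector $\vec\theta(t)$ depends on outcomes before day $t$. To remove this dependence, define
$$\mathcal S_t=\bigcup\Big\{\mathcal G_t(\vec\theta):\ \vec\theta\in\Theta^L,\ \nu_t(\mathcal G_t(\vec\theta))\le p_0\Big\}.$$
This set depends only on $x_{\ge t}$. Since $H^\delta\ge K\Gamma/\delta$, we have $\nu_t(\mathcal S_t)\le K^Lp_0\le T^{3\delta-1}$.

**Step 4: the algorithm catches up at some level.** Call level $\ell$ a *dip* at $t$ if, for some $k\ge1$, the average of $G$ over the $k$ siblings right after $B_{\ell-1}$ is below $G_\ell-\delta$. We count dips with the one-sided Hardy–Littlewood maximal inequality, whose proof is recalled below.

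**Lemma 3.3.** Let $c,c_1,\dots,c_H$ be real numbers. At most $\frac1\delta\sum_j|c_j-c|$ indices $i$ satisfy $\frac1k(c_{i+1}+\dots+c_{i+k})<c-\delta$ for some $1\le k\le H-i$.

Since $G(B)=\operatorname{avg}_CG(C)$, Lemmas 3.2 and 3.3 give
$$\mathbb E[\#\text{dips}]\le2\sqrt L/\delta.\tag{5}$$

Call $t$ *good* if it has at most $\delta L$ crowded levels, at most $\delta L$ dips, and $\nu_t(\mathcal G_t(\vec\theta(t)))\le p_0$. By (3), (4), (5) and Markov's inequality,
$$\Pr[t\text{ is not good}]\le\frac{6}{\delta^2\sqrt L}+\delta=2\delta .$$

Suppose $t$ is good and $\pi_t^*\notin\mathcal S_t$. Then $\pi^*_t\notin\mathcal G_t(\vec\theta(t))$, so $\pi^*_t$ fails more than $\delta L$ levels. One of these levels $\ell$ is not a dip. The average that witnesses the failure is at least $G_\ell-\delta$ and less than $\theta(B_\ell)\le Y_\ell+2\delta$. Writing $R_\ell=G_\ell-Y_\ell$, we conclude that
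$$\Pr\big[R_\ell\ge3\delta\text{ for all }\ell\in[L]\big]\le\Pr[\pi^*_t\in\mathcal S_t]+2\delta.\tag{6}$$

**Step 5: from that level to the root.** Let $\tau$ be the largest $\ell\in[L]$ with $R_\ell<3\delta$, and let $\tau=0$ if there is none. The event $\{\tau<\ell\}$ is determined by $B_\ell$. By (1), $\mathbb E[R_\ell-R_{\ell-1}\mid B_\ell]\le\eta$. Hence
$$R_L-\mathbb E R_\tau=\sum_{\ell=1}^L\mathbb E\big[\mathbf 1[\tau<\ell](R_\ell-R_{\ell-1})\big]\le\eta L=\delta .$$
Also $\mathbb ER_\tau\le3\delta+\Pr[\tau=0]$, because $R_0\le1$. Together with (6), this gives $R_L\le\Pr[\pi^*_t\in\mathcal S_t]+6\delta$. ∎

We now supply the two deferred proofs.

*Proof of Lemma 3.2.* Put $U_\ell=1-Z(B_\ell)\in[0,1]$, so that $\mathbb E[U_{\ell-1}\mid B_\ell]\ge U_\ell-\eta$. Then
$$\mathbb E(U_{\ell-1}-U_\ell)^2=\mathbb EU_{\ell-1}^2-\mathbb EU_\ell^2-2\,\mathbb E\big[U_\ell(U_{\ell-1}-U_\ell)\big]\le\mathbb EU_{\ell-1}^2-\mathbb EU_\ell^2+2\eta .$$
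The sum over $\ell$ is at most $1+2\eta L\le2$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 3.3.* Take the least such index $i$, with witness $k$, and charge the indices $i,\dots,i+k-1$ to the window $\{i+1,\dots,i+k\}$. Repeat with the least such index that is not yet charged. The windows are disjoint, and a window of length $k$ contributes more than $\delta k$ to $\sum_j|c_j-c|$. ∎

**Stationary environments.** It remains to show that the past rarely selects a plan in $\mathcal S_t$.

**Lemma 3.4.** Let $\Pi$ be a finite-valued function of $X_{<t}$ with law $\nu$. Let $\mathcal S$ be a set determined by $X_{\ge t}$ that always satisfies $\nu(\mathcal S)\le p<1$. Then
$$\Pr[\Pi\in\mathcal S]\le\frac{I+1}{\log(1/p)}.$$
In a hidden Markov environment with $S$ states, we also have $\Pr[\Pi\in\mathcal S]\le Sp$.

*Proof.* If $\Pi$ and $X_{\ge t}$ were independent, the event would have probability at most $p$. Data processing for KL divergence therefore gives $I\ge\Pr[\Pi\in\mathcal S]\log(1/p)-\log2$.

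In the hidden Markov case, $\Pi$ and $\mathcal S$ are independent given $s_t$. For a fixed set $D$, we have $\Pr[s_t=s]\Pr[\Pi\in D\mid s_t=s]\le\nu(D)$. Averaging over the law of $\mathcal S$ given $s_t=s$ yields $\Pr[s_t=s,\ \Pi\in\mathcal S]\le p$. Now sum over $s$. ∎

*Proof of Theorem 1.1.* By enlarging $C$, we may assume that $W$ is large. Set $1/\delta=\lfloor\log^{1/8}W\rfloor$. Since $L\log(2H_0)=O(\delta^{-7}\log(1/\delta))$, we have $W\ge(2H_0)^L$.

Let $H$ be the largest multiple of $M$ with $H^L\le W$. Then $H\ge W^{1/L}/2\ge H_0$ and $T=H^L\ge W/2^L\ge W^{1-\delta}$. In particular,
$$T^{3\delta-1}\le W^{4\delta-1}.$$

Let $\Pi$ be the $T$-day plan that maximizes the expected reward given $X_{\le0}$, with ties broken by a fixed order. The history of any policy is a function of the past and of independent coins. By stationarity, no policy earns more in expectation over any $T$ consecutive days than $\Pi$ does. So the expected average reward of $\Pi$ is at least $\mathsf{OPT}$.

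The continuation $\Pi_t$ is a function of $X_{<t}$. Let $\nu_t$ be its law. Apply Lemma 3.1 to each realization with $\pi^*=\Pi$, take expectations, and use Lemma 3.4. The expected average reward of Algorithm 1 is then at least $\mathsf{OPT}-\beta-6\delta$, where
$$\beta=\frac{I+1}{(1-4\delta)\log W}\quad\text{in general},\qquad \beta=S\,W^{4\delta-1}\quad\text{with $S$ hidden states}.$$

Algorithm 1 is a mixture of $T$-day plans, chosen independently of the environment, so some single plan does at least as well. Restarting that plan every $T$ days has recall at most $W$. By stationarity, each repetition earns the same in expectation. Hence $\mathsf{gap}(W)\le\beta+6\delta$.

The second bound of the theorem follows from the choice of $\delta$. The first is trivial if $I\ge\log W$, and otherwise $\beta\le I/\log W+O(\delta)$. ∎

*Proof of Corollary 1.3.* Fix any $\gamma>0$.

(a) Take $W=S^{1+\gamma}$ with $S$ large. The proof above gives each of the $N$ environments a $T$-day plan that is within $\epsilon/2$ of its optimum, with the same $T\le W$. Run Exp3 over these plans, with one round per $T$ days. After $O(N\log(2N)/\epsilon^2)$ rounds, its average regret is at most $\epsilon/2$.

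(b) Lemma 3.1 does not use finiteness of $\mathcal Y$. Let $\nu_t$ be uniform over the $kS$ pairs of a policy and a state. Take $W=(kS)^{1+\gamma}$, with $\delta$ and $T$ as above. For large $kS$ we have $\nu_t(\mathcal S_t)<1/(kS)$, so no continuation of a given policy lies in $\mathcal S_t$. Restarting Algorithm 1 every $T$ days gives average regret at most $7\delta$ on any horizon of at least $T/\delta$ days. ∎

## 4 A matching lower bound

This section proves Theorem 1.2.

**Hard environment.** There are $d$ arms, where $d$ is large. Let $\lambda=\log d$ and $\alpha=\lambda^4/d$. The hidden state consists of a phase and a good arm $g\in[d]$, so there are $2d$ states. Every outcome shows the current phase.

> **Algorithm 2**
>
> **Announcement phase.** Each day, form a list that contains each arm other than $g$ independently with probability $\alpha$. Every arm displays this list, or the empty list if it has more than $3\lambda^4$ entries. All rewards are 0. With probability $\lambda^2/d$, move to the payoff phase.
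>
> **Payoff phase.** Arm $g$ displays and pays 1. Every other arm displays and pays 0. With probability $\lambda/d$, draw a new uniform $g$ and move to the announcement phase.

An outcome takes $O(\lambda^5)$ bits. A *cycle* is an announcement phase of $u$ days followed by a payoff phase of $v$ days. The lengths are independent geometric variables with $\mathbb Eu=d/\lambda^2$ and $\mathbb Ev=d/\lambda$. The partial cycle at the start has finite expected length and does not affect values.

**Lemma 4.1.** $\mathsf{OPT}\ge1-O(1/\lambda)$.

*Proof.* Always pull an arm that has not been displayed in the latest announcement phase. By Markov's inequality for the length of the list, each arm other than $g$ is displayed with probability at least $\alpha/2$ on each announcement day. If $u\ge4\lambda/\alpha$, all of them are displayed except with probability $de^{-2\lambda}=1/d$. Moreover $\Pr[u<4\lambda/\alpha]\le4/\lambda$, and announcements take at most a $1/\lambda$ fraction of the days. ∎

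**Lemma 4.2.** Consider a policy with $b$ bits of memory. Condition on the history before a cycle and on its lengths $u$ and $v$. The probability that the policy pulls $g$ during the payoff phase is at most
$$\frac vd+(1+2\alpha u)\sqrt{\frac{2b}d}.$$

*Proof.* The arm $g$ is still uniform. Let $P_i$ be the law of the cycle when $g=i$. Let $P_0$ be a null law in which all $d$ arms may be listed and no arm pays.

**Step 1: one segment.** Cut the announcement phase into at most $1+2\alpha u$ segments of at most $1/\alpha$ days. Fix a segment and the memory $m$ at its start. Let $Q_i(m)$ be the law, under $P_i$, of the memory $m'$ at its end.

Let $Z_i$ indicate that arm $i$ belongs to none of the segment's lists before truncation. Under $P_0$ the $Z_i$ are independent, and $\Pr[Z_i=1]\ge(1-\alpha)^{1/\alpha}\ge1/4$. Furthermore, $Q_i(m)$ is the law of $m'$ under $P_0$ conditioned on $Z_i=1$. Pinsker's inequality and independence give
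$$\sum_{i=1}^d\tfrac12\mathsf{TV}\big(Q_i(m),Q_0(m)\big)^2\le\sum_{i=1}^dI(Z_i;m')\le I(Z_1,\dots,Z_d;m')\le b .$$
So the average of $\mathsf{TV}(Q_i(m),Q_0(m))$ over $i$ is at most $\sqrt{2b/d}$.

**Step 2: all segments.** Let $\mu_i$ be the law of the memory at the end of the announcement under $P_i$. Consider the hybrids that use $P_0$ for the first $j$ segments and $P_i$ afterwards. Consecutive hybrids differ in one segment, and they enter it with a memory whose law does not depend on $i$. By Step 1 and the triangle inequality,
$$\frac1d\sum_{i=1}^d\mathsf{TV}(\mu_i,\mu_0)\le(1+2\alpha u)\sqrt{2b/d}.$$

**Step 3: the payoff phase.** Let $h_i(m)$ be the probability of pulling arm $i$ in the payoff phase under $P_0$, starting from memory $m$. This probability is the same under $P_i$, because the two laws agree until $i$ is first pulled. Since $\sum_ih_i(m)\le v$,
$$\frac1d\sum_i\mathbb E_{\mu_i}h_i\le\frac vd+\frac1d\sum_i\mathsf{TV}(\mu_i,\mu_0).\qquad∎$$

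*Proof of Theorem 1.2.*

(a) Take $d=\lfloor S/2\rfloor$ and $b\le d/\lambda^6$. We have $\mathbb Ev^2\le2(\mathbb Ev)^2$ and $\alpha\,\mathbb Eu=\lambda^2$. By Lemma 4.2, the expected reward in a cycle is at most
$$\mathbb Ev\cdot\Big(\frac2\lambda+(1+2\lambda^2)\frac{\sqrt2}{\lambda^3}\Big)=\mathbb Ev\cdot O(1/\lambda).$$
A cycle starts on a given day with probability $1/(\mathbb Eu+\mathbb Ev)$, so the value is $O(1/\lambda)$. Lemma 4.1 gives the bound on $\mathsf{OPT}$. A policy with recall $W$ needs only $O(W\lambda^5)$ bits, which gives the claim for $W=\Omega(d/\lambda^{11})$.

(b) Let $q=\epsilon(1+I^{-1/2})$ and $d=\lfloor\frac12e^{(I-1)/q}\rfloor$. With probability $q$, use the environment above. Otherwise, stay forever in one extra state in which all rewards are 0.

The entropy of the hidden state is at most $\log2+q\log(2d)\le I$, and this bounds the past–future information. All values are multiplied by $q$. Since $\lambda=\Theta(I)$, part (a) gives
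$$\mathsf{gap}(W)\ge q\,(1-O(1/\lambda))>\epsilon$$
for some $W=\Omega(d/\lambda^{11})=\exp((1-o(1))I/\epsilon)$.

(c) We simulate the $d$ arms with two actions, using a combination lock (see, e.g., [KAL16]). Let $d=2^k$, view $g$ as a $k$-bit string, and put $k'=\lceil3\epsilon k\rceil$. Keep the announcement phase. Replace each payoff day by a *round* of $k+k'$ days:

- On day $j\le k$, action $g_j$ displays a fresh uniform string $z_j\in\{0,1\}^{k'}$. The other action displays an independent uniform string. Neither pays.
- On day $k+j$, the action equal to the $j$-th bit of $z=z_1\oplus\dots\oplus z_k$ displays and pays 1. The other displays and pays 0.

The hidden state holds the phase, $g$, the position in the round, the current string and the running sum. So there are $O(dk4^{k'})=d^{1+6\epsilon+o(1)}$ states. An agent that knows $g$ reads $z$ in every round, so $\mathsf{OPT}\ge(1-o(1))\frac{k'}{k+k'}$ as in Lemma 4.1.

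If the first $k$ actions of a round do not spell $g$, then $z$ is uniform given everything the agent has seen. Let the null law draw $z$ independently of the displayed strings. Under it, every paying day has expected reward $1/2$. From any starting memory, the payoff phase with $g=i$ can be coupled with the null law until the agent first spells $i$.

The proof of Lemma 4.2 therefore bounds the probability of spelling $g$, with $v$ now counting rounds. By the calculation in (a), a policy with $d/\lambda^6$ bits has value at most $(\frac12+o(1))\frac{k'}{k+k'}$. Thus, for $W=d^{1-o(1)}$,
$$\mathsf{gap}(W)\ge\frac{3\epsilon}{2(1+3\epsilon)}-o(1)>\epsilon,$$
where the last step uses $\epsilon<1/6$. Taking the largest $k$ for which there are at most $S$ states gives $W=S^{1/(1+6\epsilon)-o(1)}$. ∎
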